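# TWO-SIDED COMPLEXITY BOUNDS FOR A SELF-ADAPTIVE PROJECTION METHOD FOR COCOERCIVE VARIANT VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the self-adaptive method of Bnouhachem, Noor, Khalfaoui and Sheng for finding $u\in\mathbb R^n$ with

$$Q(u)\in\Omega,\qquad \langle v-Q(u),u\rangle\geqslant0\quad\forall v\in\Omega,$$

when $Q$ is $c$-cocoercive and the first trial step exceeds $2c$. For fixed parameters and large $n$ and $k$, we prove that the worst residual after $k$ iterations, started within unit distance of a solution, is

$$k^{-1/2}\exp\big(\Theta(\min\{n,\log k\})\big).$$

Thus the method has a dimension-free polynomial rate, this rate is strictly slower than $k^{-1/2}$, and the slow regime can last exponentially long in the dimension. We bound the dimension-free exponent explicitly from both sides, but do not determine it exactly.

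*Mathematics subject classification:* 90C33, 47H05, 65K15.

*Keywords and phrases:* Variational inequalities, self-adaptive rules, cocoercivity, iteration complexity.

## 1. Introduction

Let $\Omega\subset\mathbb R^n$ be nonempty, closed and convex, with projection $P_\Omega$. The classical variational inequality for an operator $F$ asks for $u\in\Omega$ with $\langle v-u,F(u)\rangle\geqslant0$ for all $v\in\Omega$. Its most basic solver is Goldstein's iteration $u^{k+1}=P_\Omega[u^k-\lambda_kF(u^k)]$ [5]. For strongly monotone Lipschitz operators, He, Yang, Meng and Han [8] showed how to select $\lambda_k$ by a test on two consecutive iterates; see also [6].

In the variant problem, the constraint falls on the value of the operator:

$$Q(u)\in\Omega,\qquad \langle v-Q(u),u\rangle\geqslant0\quad\forall v\in\Omega. \tag{1.1}$$

For every $\beta>0$, its solution set $S^*$ is the zero set of

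$$r(u,\beta)=\frac1\beta\big\{Q(u)-P_\Omega[Q(u)-\beta u]\big\}.$$

Goldstein-type methods for (1.1) appear in [7, 11, 12]. Bnouhachem, Noor, Khalfaoui and Sheng [1] take $u^{k+1}=u^k-r(u^k,\beta_{k+1})$ and increase $\beta_{k+1}$ until

$$\frac1{\beta_{k+1}}\|Q(u^k)-Q(u^{k+1})\|^2\leqslant(2-\delta)\langle u^k-u^{k+1},Q(u^k)-Q(u^{k+1})\rangle. \tag{1.2}$$

Their analysis assumes strong monotonicity. They present the rule as a remedy for a poor initial parameter $\beta_0$, and their experiments suggest that the dimension matters little. We ask what a poor $\beta_0$ can cost, and how this cost depends on the dimension.

The test (1.2) is suited to *$c$-cocoercive* operators, that is, to those with

$$\langle Q(x)-Q(y),x-y\rangle\geqslant c\|Q(x)-Q(y)\|^2\qquad\forall x,y\in\mathbb R^n.$$

For these, a fixed step $1/\beta<2c$ gives residual $O(k^{-1/2})$ uniformly in $n$; see [2]. For unknown $c$, the published guarantees that we know of change the iteration, by a correction step [11], by projective splitting [9], or by Halpern anchoring [3]. The last of these uses a test like (1.2) and achieves $O(1/k)$. Johnstone and Eckstein [9] noted that no backtracking variant of the plain forward-backward method was known for general cocoercive operators.

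Throughout, $Q$ is $c$-cocoercive, $S^*\neq\emptyset$, and $0<2c\beta_0<1$. Constants $C$, and those implied by $O$, $\Theta$ and $\asymp$, may depend on $c$, on the parameters of the method and on the exponents $p,p'$ below. They never depend on $n$, $k$, $Q$ or $\Omega$.

Let $\mathcal E(n,k)$ be the supremum of $\|r(u^k,1)\|$ over all such problems in $\mathbb R^n$ and all $u^0$ with $\operatorname{dist}(u^0,S^*)\leqslant1$. With $\underline\beta\leqslant\beta_0$ as in Lemma 3.1, put

$$\kappa=\frac{\delta}{2-\delta},\qquad p_-=\frac{\kappa}{2(\kappa+1-2c\underline\beta)},\qquad p_+=\frac{3\kappa}{2(3\kappa+1-2c\beta_0)}.$$

Then $\delta/4<p_-<p_+<1/2$. We prove that, for $0<p<p_-$ and $p_+<p'<1/2$,

$$\frac1C\min\Big\{k^{-p'},\frac{e^{n/C}}{\sqrt k}\Big\}\leqslant\mathcal E(n,k)\leqslant C\min\Big\{k^{-p},\frac{e^{Cn}}{\sqrt k}\Big\}\qquad(k\geqslant1). \tag{1.3}$$

The upper bound holds for all $n$ (Theorems 4.1 and 4.2), and the lower bound for $n\geqslant C$ (Theorem 5.1). In particular, a poor $\beta_0$ changes the exponent of the worst-case rate, and dimension $O(\log k)$ suffices to exhibit this.

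## 2. Preliminaries

The first two lemmas concern the residual. The other two serve to construct examples.

LEMMA 2.1. [1, Lemma 3.2] *If $0<\beta\leqslant\beta'$, then $\|r(u,\beta')\|\leqslant\|r(u,\beta)\|\leqslant(\beta'/\beta)\|r(u,\beta')\|$.*

LEMMA 2.2. *The operator*

$$B(u)=\{-y:\ y\in\Omega,\ \langle v-y,u\rangle\geqslant0\ \ \forall v\in\Omega\}$$

*is monotone, and $S^*$ is the zero set of $Q+B$. If $u^+=u-r(u,\beta)$, then $\beta r(u,\beta)-Q(u)\in B(u^+)$.*

*Proof.* For $-y\in B(u)$ and $-y'\in B(u')$, add $\langle y'-y,u\rangle\geqslant0$ and $\langle y-y',u'\rangle\geqslant0$ to get monotonicity. The second assertion restates (1.1). Finally, $y=P_\Omega[Q(u)-\beta u]$ satisfies $Q(u)-\beta u-y=-\beta u^+$, so the projection inequality gives $-y\in B(u^+)$. □

The next lemma is a form of the standard interpolation argument; compare [14].

LEMMA 2.3. *Suppose that finitely many pairs $(x_j,g_j)$ in $\mathbb R^n\times\mathbb R^n$ satisfy*

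$$\langle g_j-g_k,x_j-x_k\rangle>c\|g_j-g_k\|^2\qquad(j\neq k). \tag{2.1}$$

*Then $g_j=Q(x_j)$ for some $c$-cocoercive, strongly monotone $Q:\mathbb R^n\to\mathbb R^n$.*

*Proof.* Choose $c'>c$ and $0<\alpha\leqslant1/c-1/c'$ so that the pairs $(x_j,g_j-\alpha x_j)$ satisfy (2.1) with $c'$. The map $x_j\mapsto x_j-2c'(g_j-\alpha x_j)$ is nonexpansive. By Kirszbraun's theorem [10], it has a nonexpansive extension $N$ to $\mathbb R^n$. Then $Q=(I-N)/(2c')+\alpha I$ is strongly monotone and, by the Cauchy–Schwarz inequality, $(1/c'+\alpha)^{-1}$-cocoercive. □

For a lattice $L$, let $|L|$ be its covolume and let $L^*=\{Y:\langle Y,y\rangle\in2\pi\mathbb Z\ \ \forall y\in L\}$. Call $L$ *$M$-fine* if every nonzero vector of $L^*$ has length at least $M$. The following lattices, and their use with Poisson summation, are familiar from Frolov's cubature [4].

LEMMA 2.4. *There are arbitrarily large $d$ such that, for every $M>0$, some lattice $\Lambda\subset\mathbb R^{d+1}$ has the following property: $G\Lambda$ is $M$-fine for every diagonal matrix $G$ of determinant one.*

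*Proof.* For an odd prime $q$, the field $\mathbb Q(\cos(2\pi/q))$ is totally real of degree $d+1=(q-1)/2$. Let $\Lambda^*$ be $M$ times the image of its ring of integers under the $d+1$ real embeddings. The norm of a nonzero algebraic integer is a nonzero integer. Hence the coordinates of each nonzero vector of $(G\Lambda)^*=G^{-1}\Lambda^*$ have product at least $M^{d+1}$ in modulus. □

## 3. Self-adaptive Method

We state the method of [1] for (1.1). We omit its stopping test $\|r(u^k,1)\|\leqslant\varepsilon$ and restore a square missing from its rule for enlarging the step.

ALGORITHM 3.1.

Step 0. Choose $u^0$, $\gamma_0=\beta_0>0$, $\mu\in[1/2,1)$, $\delta,\delta_0\in(0,1)$ and a summable sequence $\eta_k\geqslant0$. Set $k=0$.

Step 1. Let $\beta_{k+1}$ be the first of $\gamma_k,\gamma_k/\mu,\gamma_k/\mu^2,\dots$ for which $u^{k+1}=u^k-r(u^k,\beta_{k+1})$ satisfies (1.2).

Step 2. If (1.2) also holds with $\delta_0$ in place of $2-\delta$, put $\gamma_{k+1}=\beta_{k+1}/(1+\eta_{k+1})$. If not, put $\gamma_{k+1}=\beta_{k+1}$. Increase $k$ and return to Step 1.

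LEMMA 3.1. *Every search terminates, and*

$$\underline\beta:=\frac{\beta_0}{\prod_{j\geqslant1}(1+\eta_j)}\leqslant\beta_k\leqslant\max\Big\{\beta_0,\frac1{\mu c(2-\delta)}\Big\}.$$

*Proof.* The lower bound follows from Step 2. By cocoercivity, (1.2) holds whenever $\beta_{k+1}\geqslant1/(c(2-\delta))$. This gives termination and, by induction, the upper bound. □

Fix $u^*\in S^*$ nearest to $u^0$, and write

$$\lambda_k=1/\beta_{k+1},\qquad v^k=\beta_{k+1}r(u^k,\beta_{k+1}),\qquad e^k=Q(u^{k+1})-Q(u^k),$$

$$w^k=v^k+e^k,\qquad \nu_k=\|v^k\|,\qquad\rho_k=\|u^k-u^*\|.$$

By Lemmas 2.1 and 3.1, $\lambda_k\asymp1$ and $\nu_k\asymp\|r(u^k,1)\|$. By Lemma 2.2,

$$u^{k+1}=u^k-\lambda_kv^k,\qquad w^k\in(Q+B)(u^{k+1}). \tag{3.1}$$

So the method is an inexact proximal point iteration [13] with errors $\lambda_ke^k$.

LEMMA 3.2. *For every $k$,*

$$\|w^k\|^2\leqslant\nu_k^2-\kappa\|e^k\|^2,\qquad \nu_{k+1}^2\leqslant\|w^k\|^2-\|w^k-v^{k+1}\|^2, \tag{3.2}$$

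$$\rho_{k+1}\leqslant\rho_k+\lambda_k\|e^k\|,\qquad\nu_k\leqslant C\rho_k. \tag{3.3}$$

*Proof.* The test (1.2) reads $-2\langle v^k,e^k\rangle\geqslant(1+\kappa)\|e^k\|^2$, which is the first inequality. Monotonicity of $B$ at $u^{k+1}$ and $u^{k+2}$ gives $\langle w^k-v^{k+1},v^{k+1}\rangle\geqslant0$, which is the second.

For the third, take the inner product of

$$u^{k+1}-u^*+\lambda_kw^k=u^k-u^*+\lambda_ke^k$$

with $u^{k+1}-u^*$ and use monotonicity of $Q+B$. The last holds because $\beta r(\cdot,\beta)$ is $(2/c+\beta)$-Lipschitz and vanishes at $u^*$. □

## 4. Convergence Analysis

The distance $\rho_k$ may increase. The first theorem shows that every increase forces a decrease of the residual.

THEOREM 4.1. *Let $0<p<p_-$. For all $s\geqslant0$ and $k\geqslant1$,*

$$\nu_{s+k}\leqslant C\nu_s^{1-2p}\rho_s^{2p}k^{-p}. \tag{4.1}$$

*In particular, $\mathcal E(n,k)\leqslant Ck^{-p}$ for every $n$.*

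*Proof.* The argument is invariant under a shift of the index, so take $s=0$. We may assume $\nu_k>0$. For $j<k$ put

$$d_j=\lambda_j\nu_j,\qquad\sigma_j=\|e^j\|/\nu_j,\qquad q^j=Q(u^j)-Q(u^*),\qquad\theta=2c\underline\beta<1.$$

Monotonicity of $B$ gives $\langle v^j-q^j,u^{j+1}-u^*\rangle\geqslant0$. Hence

$$\rho_{j+1}^2\leqslant\rho_j^2-d_j^2+Z_j,\qquad Z_j=-2\lambda_j\langle q^j,u^{j+1}-u^*\rangle.$$

Substitute first $u^{j+1}=u^j-\lambda_jv^j$, and then instead $q^j=q^{j+1}-e^j$. Cocoercivity and (3.3) yield

$$Z_j\leqslant-\theta\lambda_j^2\|q^j\|^2+2d_j\lambda_j\|q^j\|,\qquad Z_j\leqslant-\theta\lambda_j^2\|q^{j+1}\|^2+2\sigma_jd_j(\rho_j+\sigma_jd_j). \tag{4.2}$$

If $\lambda_j\|q^j\|\leqslant\sigma_j(\rho_j+d_j)$, use the first bound and set $z_j=\lambda_j\|q^j\|$. Otherwise $\lambda_j\|q^{j+1}\|\geqslant\sigma_j\rho_j$; use the second bound and set $z_j=\sigma_j\rho_j$. In both cases $0\leqslant z_j\leqslant\sigma_j(\rho_j+d_j)$ and

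$$\rho_{j+1}^2\leqslant\rho_j^2+(1-\theta)z_j^2+2\sigma_j^2d_j^2-(d_j-z_j)^2.$$

Define $a'>1-\theta$ by $p=\kappa/(2(\kappa+a'))$. Since $d_j\leqslant C\rho_0$, we can choose a constant $C_1$ so that $D_j^2=\rho_j^2+C_1\rho_0^2$ satisfies

$$D_{j+1}^2\leqslant(1+a'\sigma_j^2)D_j^2-(d_j-z_j)^2,\qquad z_j^2\leqslant C\sigma_j^2D_j^2.$$

Let $\Pi_j=\prod_{i<j}(1+a'\sigma_i^2)$. Dividing by $\Pi_{j+1}$ and summing, we obtain $D_j^2\leqslant D_0^2\Pi_j$ and $\sum_{j<k}(d_j-z_j)^2\leqslant D_0^2\Pi_k$. Also $\sum_{j<k}z_j^2\leqslant CD_0^2\Pi_k$, because $a'\sigma_j^2\Pi_j=\Pi_{j+1}-\Pi_j$.

By (3.2), $\nu_{j+1}^2\leqslant e^{-\kappa\sigma_j^2}\nu_j^2$. Therefore

$$k\nu_k^2\leqslant C\sum_{j<k}d_j^2\leqslant C\rho_0^2\Pi_k\leqslant C\rho_0^2(\nu_0/\nu_k)^{2a'/\kappa}.$$

Since $2+2a'/\kappa=1/p$, this is (4.1). □

For the second bound, we divide the run into periods during which the residual halves. Long periods that are far apart must use nearly orthogonal directions, and the dimension limits their number.

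THEOREM 4.2. *If $\rho_0\leqslant1$, then $\sum_k\nu_k^2\leqslant Ce^{Cn}$ and $\sup_k\rho_k\leqslant Ce^{Cn}$. In particular, $\mathcal E(n,k)\leqslant Ce^{Cn}k^{-1/2}$.*

*Proof.* Assume $\nu_0>0$. Let $\epsilon_i=2^{-i}\nu_0$, and let $s_i$ be the first $k$ with $\nu_k\leqslant\epsilon_i$, which exists by Theorem 4.1. Put

$$I_i=\{k:s_i\leqslant k<s_{i+1}\},\quad N_i=|I_i|,\quad b_i=\epsilon_i\sqrt{N_i},\quad R_i=1+\sum_{l<i}b_l,\quad t_i=b_i/R_i.$$

By (3.2) and the Cauchy–Schwarz inequality,

$$\sum_{k\in I_i}\big(\|e^k\|+\|v^{k+1}-v^k\|\big)\leqslant Cb_i. \tag{4.3}$$

Thus (3.3) gives $\rho_k\leqslant CR_i$ for $k\leqslant s_i$. If $N_i\geqslant2$, then (4.1) with $s=s_i$ and $k=N_i-1$ gives $b_i\leqslant CR_i$. The same is clear if $N_i\leqslant1$. Hence $t_i\leqslant C$ and $R_{i+1}\leqslant CR_i$.

It suffices to prove

$$\#\{i:t_i\geqslant\tau\}\leqslant Cn\log(1/\tau)\qquad(0<\tau\leqslant1/2). \tag{4.4}$$

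Indeed, integration in $\tau$ then gives $\sum t_i\leqslant Cn$, so $R_i=\prod_{l<i}(1+t_l)\leqslant e^{Cn}$. The theorem follows because $\sum\nu_k^2\leqslant\sum b_i^2$ and $\nu_k$ is nonincreasing.

Fix $i<l$ with $t_i,t_l\geqslant\tau$. Define a seminorm and a number by

$$|x|_i=\frac1{N_i\epsilon_i}\sum_{j\in I_i}|\langle v^j,x\rangle|\leqslant\|x\|,\qquad\vartheta=2^{i-l}+2^{-i}\tau^{-2}.$$

*Later positions are small in this seminorm.* Let $(z,\zeta)$ be either $(u^*,0)$ or $(u^{k+1},w^k)$ with $k\in I_l$. For $j\in I_i$ put $m_j(z)=\langle v^j,u^{j+1}-z\rangle$. Monotonicity of $Q+B$ gives

$$m_j(z)\geqslant\langle\zeta-e^j,u^{j+1}-z\rangle\geqslant-CR_l(\epsilon_l+\|e^j\|).$$

On the other hand, (3.1) gives

$$2\sum_{j\in I_i}\lambda_jm_j(z)\leqslant\|u^{s_i}-z\|^2-\|u^{s_{i+1}}-z\|^2\leqslant CR_iR_l.$$

These two bounds and (4.3) imply $\sum_{j\in I_i}|m_j(z)|\leqslant CR_l(R_i+N_i\epsilon_l)$. Moreover,

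$$\frac{R_i}{N_i\epsilon_i}=\frac{\epsilon_i}{t_i^2R_i}\leqslant C2^{-i}\tau^{-2}.$$

Taking the difference of $m_j(z)$ for the two choices of $z$, we get

$$|u^{k+1}-u^*|_i\leqslant CR_l\vartheta\qquad(k\in I_l). \tag{4.5}$$

*Later residuals are small in this seminorm.* Let $m\geqslant1$ be an integer. If $k,k+m\in I_l$, then

$$\frac{u^{k+1}-u^{k+m+1}}{\lambda_{k+1}+\dots+\lambda_{k+m}}$$

is a convex combination of $v^{k+1},\dots,v^{k+m}$. Its distance from $v^k$ is therefore at most $\sum_{j=k}^{k+m-1}\|v^{j+1}-v^j\|$. For the at most $m$ remaining indices of $I_l$, use $|v^k|_i\leqslant b_l$. Then (4.3) and (4.5) yield

$$\frac1{N_l\epsilon_l}\sum_{k\in I_l}|v^k|_i\leqslant C\Big(\frac{\sqrt{N_l}\,\vartheta}{m\tau}+\frac m{\sqrt{N_l}}\Big).$$

Take $m=\lceil\sqrt{N_l\vartheta/\tau}\,\rceil$. As $N_l^{-1/2}=\epsilon_l/b_l\leqslant C2^{-l}/\tau$, it follows that

$$\frac1{N_l\epsilon_l}\sum_{k\in I_l}|v^k|_i\leqslant C\tau^{-3/2}\big(2^{-(l-i)/2}+2^{-i/2}\big). \tag{4.6}$$

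*Counting the periods.* For nonempty $I_i$, the positive semidefinite matrix $\Sigma_i=b_i^{-2}\sum_{j\in I_i}v^j(v^j)^T$ has trace in $[1/4,1]$. Furthermore, $\operatorname{tr}(\Sigma_i\Sigma_l)$ is at most $1$, and at most the left side of (4.6).

Let $\mathcal I$ be a finite set of indices with $t_i\geqslant\tau$, and let $\Sigma=\sum_{i\in\mathcal I}\Sigma_i$. Then

$$\frac{|\mathcal I|^2}{16n}\leqslant\frac{(\operatorname{tr}\Sigma)^2}n\leqslant\operatorname{tr}\Sigma^2\leqslant|\mathcal I|+4|\mathcal I|\sum_{j\geqslant0}\min\{1,C\tau^{-3/2}2^{-j/2}\}\leqslant C|\mathcal I|\log\frac1\tau.$$

This proves (4.4). □

## 5. Worst-case Examples

We construct an orbit that accepts every trial step while its norm grows like a power of $k$. It is a superposition of rotations whose frequencies at time $k$ are of order $k^{-1/2}$. By drawing these frequencies from a lattice, we need only boundedly many new dimensions each time $k$ doubles. The auxiliary notation of Section 4 is no longer in force.

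Fix $p'\in(p_+,1/2)$, and put $h=1-2p'$, $\hat c=c\beta_0$ and $a=1-2\hat c$. Then $3\kappa h<a(1-h)$. Since $\kappa<1$, there is $\sigma>0$ with

$$m:=a\sigma-h>0,\qquad\kappa<\frac{1-h}{3\sigma}<1. \tag{5.1}$$

Write $y=(\omega,\xi)\in\mathbb R\times\mathbb R^d$ and $G_ty=(t^{1/2}\omega,t^{-1/(2d)}\xi)$, so that $\det G_t=1$. For a real, even, smooth function $\psi$, define

$$U_t=t^{h/2}\,\psi\circ G_t,\qquad V_t=a\omega^2U_t-2\partial_tU_t.$$

These functions satisfy

$$U_{st}=s^{h/2}\,U_t\circ G_s,\qquad V_{st}=s^{h/2-1}\,V_t\circ G_s. \tag{5.2}$$

For $t\geqslant1$ and $X\in\mathbb R^{d+1}$, put

$$\begin{aligned}F_{t,X}(y)&=\operatorname{Re}\Big[(V_1-e^{i\langle X,y\rangle}V_t)\,\overline{(U_1-e^{i\langle X,y\rangle}U_t)}\Big]\\&=U_1V_1+U_tV_t-(V_1U_t+V_tU_1)\cos\langle X,y\rangle.\end{aligned}$$

By the first expression, $F_{t,X}(y)$ and its gradient in $(t,X)$ vanish at $(1,0)$, whatever $\psi$ is.

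LEMMA 5.1. *For every sufficiently large $d$, there are $\alpha>0$ and a real even $\psi\in C_c^\infty(\{\omega\neq0\})$ such that*

$$\int F_{t,X}\,dy\geqslant\alpha\min\{1,(t-1)^2+|X|^2\}\qquad(t\geqslant1,\ X\in\mathbb R^{d+1}), \tag{5.3}$$

$$\int U_1V_1>0,\qquad\kappa<\frac{(1-h)\int\omega^2\psi^2}{\int\omega^4\psi^2}<1. \tag{5.4}$$

*Proof.* We first treat the Gaussian $\psi_0$ proportional to $\exp(-\omega^2/(4\sigma)-|\xi|^2/4)$, with $\int\psi_0^2=1$. With $\theta=t^{-1/d}$ we have

$$V_t=\Big(\big(a+\tfrac1{2\sigma}\big)\omega^2-\frac ht-\frac{\theta|\xi|^2}{2dt}\Big)U_t,\qquad\int U_tV_t=mt^{h-1}.$$

So (5.4) follows from (5.1). Write $X=(X_0,X')$, and set

$$b=\frac2{1+t},\quad q=\frac{1+\theta/t}{1+\theta},\quad z_1=\sigma bX_0^2,\quad z_2=\frac{2|X'|^2}{1+\theta},\quad\Gamma=\sqrt b\,\Big(\frac2{1+\theta}\Big)^{d/2}.$$

Gaussian integration gives

$$\int F_{t,X}=m(1+t^{h-1})-t^{h/2}\,\Gamma\, e^{-(z_1+z_2)/2}H,$$

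where

$$H=(2a\sigma+1)b(1-z_1)-h(1+1/t)-q(1-z_2/d).$$

Since $b\leqslant(1+1/t)/2\leqslant q\leqslant1$ and $2/(1+\theta)\leqslant\theta^{-1/2}$,

$$H\leqslant2mb+b-q(1-z_2/d),\qquad\Gamma\leqslant\Big(\frac{2\sqrt t}{1+t}\Big)^{1/2}.$$

Take $d\geqslant\max\{2,2/m\}$. If $z_2\leqslant d$, then $H\leqslant b(2m+z_2/d)\leqslant2mb\,e^{z_2/4}$. Also $2bt^{h/2}\leqslant2t^{(h-1)/2}\leqslant1+t^{h-1}$. Hence

$$\int F_{t,X}\geqslant m\Big(1-\Big(\frac{2\sqrt t}{1+t}\Big)^{1/2}e^{-(z_1+z_2)/4}\Big).$$

The right side is bounded away from zero for $t\geqslant2$, and $z_1+z_2\asymp|X|^2$ for $t\leqslant2$. So (5.3) holds in this case.

If $z_2>d$, then $H\leqslant2m+z_2/d$ and $t^{h/2}\Gamma\leqslant\sqrt2\cdot2^{d/2}$. For large $d$ this gives

$$\int F_{t,X}\geqslant m-\sqrt2\,(2m+1)(2/e)^{d/2}\geqslant m/2.$$

Thus (5.3) holds for $\psi_0$.

Now fix $d$. Take an even $\chi\in C_c^\infty(\mathbb R)$ equal to $1$ near $0$, and let

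$$\psi_\epsilon(y)=\chi(\epsilon^2|y|^2)\,(1-\chi(\omega/\epsilon))\,\psi_0(y).$$

Each fixed power of $t\partial_t$, applied to either cutoff evaluated at $G_ty$, is bounded independently of $\epsilon$, $t$ and $y$. The functions associated with $\psi_\epsilon$ therefore satisfy

$$|(t\partial_t)^lU_t|+t\,|(t\partial_t)^lV_t|\leqslant Ct^{h/2}\psi_0(G_ty)^{1/2}\qquad(l=0,1,2).$$

By dominated convergence, (5.4) holds for small $\epsilon$. The same bound gives $\int|V_1U_t+V_tU_1|\leqslant Ct^{(h-1)/2}$. Hence there is $T_0\geqslant2$ such that $\int F_{t,X}\geqslant m/2$ for all $t\geqslant T_0$ and all small $\epsilon$.

On $[1,T_0]\times\mathbb R^{d+1}$, the difference between $\int F_{t,X}$ for $\psi_\epsilon$ and for $\psi_0$ tends to zero uniformly, together with its derivatives of order at most two. This difference vanishes with its gradient at $(1,0)$. By Taylor's formula, it is $o(1)\min\{1,(t-1)^2+|X|^2\}$ as $\epsilon\to0$. So (5.3) persists with $\alpha/2$. □

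LEMMA 5.2. *There are a positive integer $K$ and vectors $x_k$, $k\geqslant K$, in a real Hilbert space such that, with $g_k=x_k-x_{k+1}$:*

(a) *$\|x_k\|\asymp k^{h/2}$ and $\|g_k\|\asymp k^{(h-1)/2}$;*

(b) *the pairs $(x_k,g_k)$, together with $(0,0)$, satisfy (2.1) with $\hat c$ in place of $c$;*

(c) *$\kappa\|g_k-g_{k+1}\|^2<\|g_k\|^2-\|g_{k+1}\|^2<\|g_k-g_{k+1}\|^2$;*

(d) *$\dim\operatorname{span}\{x_j,\dots,x_k\}\leqslant K\log(2k/j)$ for $K\leqslant j\leqslant k$.*

*Proof.* Fix $d$ admissible in Lemmas 2.4 and 5.1, and take $\psi$ from the latter. On the support of $\psi$, $|\omega|$ lies between two positive constants. So there is $T\geqslant2$ such that $U_s$ and $U_t$ have disjoint supports whenever $t>Ts/2$.

*Choice of the lattice.* Write $\mathcal S_Lf=|L|\sum_{y\in L}f(y)$. For real even $f\in C_c^\infty$, Poisson's formula reads

$$\mathcal S_L\big(f\cos\langle X,\cdot\rangle\big)=\sum_{Y\in L^*}\hat f(X+Y),\qquad\hat f(X)=\int f(y)\cos\langle X,y\rangle\,dy.$$

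Let $L$ be $M$-fine with $M\geqslant2$, and let $X$ be a shortest vector in its class modulo $L^*$. This includes every $X$ with $|X|\leqslant1$. Then $|X+Y|\geqslant|Y|/2$, and a packing argument gives $\sum_{Y\neq0}|Y|^{-d-2}\leqslant CM^{-d-2}$.

Apply this to the terms of $F_{t,X}$ with $1\leqslant t\leqslant T$. Their Fourier transforms decay rapidly, uniformly in $t$, as do the derivatives of these transforms. Hence $\mathcal S_LF_{t,X}-\int F_{t,X}$ and its derivatives of order at most two tend to zero as $M\to\infty$, uniformly in such $L$, $t$ and $X$. Taylor's formula at $(1,0)$ and periodicity in $X$ now give, for large $M$,

$$\mathcal S_LF_{t,X}\geqslant\frac\alpha2\min\{1,(t-1)^2+\operatorname{dist}(X,L^*)^2\}\qquad(1\leqslant t\leqslant T,\ X\in\mathbb R^{d+1}). \tag{5.5}$$

Put $f_0=\omega^2\psi^2$ and $f_1=(1-h)f_0-\partial_t(f_0\circ G_t)|_{t=1}$. Since $G_t$ preserves volume, $\int f_1=(1-h)\int f_0$. By (5.4) and Poisson's formula, we can fix $M$ so large that (5.5) and the following two properties hold uniformly over $M$-fine lattices $L,L'$:

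- $\mathcal S_L\psi^2$, $\mathcal S_Lf_0$, $\mathcal S_L(\omega^4\psi^2)$ and $\mathcal S_L(U_1V_1)$ lie between positive constants;
- $\mathcal S_{L'}f_1/\mathcal S_L(\omega^4\psi^2)$ lies in a compact subset of $(\kappa,1)$.

Take $\Lambda$ from Lemma 2.4. Poisson's formula, applied to a bump function, shows that a fixed ball contains a number of points of $G_t\Lambda$ that is bounded independently of $t$.

*The sequence.* In $\ell^2(\Lambda;\mathbb C)$, with real inner product $\langle f,f'\rangle=\operatorname{Re}\mathcal S_\Lambda(f\bar f')$, define

$$x_k(y)=e^{ik\omega}U_k(y).$$

For $2^l\leqslant k\leqslant2^{l+1}$, these vectors are supported on the points $y$ for which $G_{2^l}y$ lies in a fixed ball. This proves (d).

For a smooth, compactly supported function $f$ on $[0,1]\times\mathbb R^{d+1}$, write

$$[f]_k(y)=k^{h/2}e^{ik\omega}f(k^{-1/2},G_ky).$$

Then $\|[f]_k\|=O(k^{h/2})$. By (5.2), $x_{k+l}=[P_l]_k$ for $l=0,1,2$, where $P_l(\epsilon,y)=e^{il\epsilon\omega}U_{1+l\epsilon^2}(y)$. Expand in $\epsilon$ and use $1/2=\hat c+a/2$. This gives smooth, compactly supported $E_1,E_2,E_3$ with

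$$g_k=-i\omega x_k+k^{-1}[E_1]_k=-i\omega x_k+\hat c\,\omega^2x_k+\tfrac12e^{ik\omega}V_k+k^{-3/2}[E_2]_k, \tag{5.6}$$

$$g_k-g_{k+1}=-\omega^2x_k+k^{-3/2}[E_3]_k. \tag{5.7}$$

As $\omega x_k=k^{-1/2}[\omega\psi]_k$, assertion (a) follows for large $k$.

*Proof of (b).* Multiplication by $i\omega$ is skew-symmetric. Hence (5.6) gives, for large $k$,

$$\langle g_k,x_k\rangle-\hat c\|g_k\|^2=\tfrac12k^{h-1}\mathcal S_{G_k\Lambda}(U_1V_1)+O(k^{h-3/2})>0. \tag{5.8}$$

This is (2.1) against the pair $(0,0)$. If $k>Tj$, the supports of $x_j,g_j$ are disjoint from those of $x_k,g_k$, and (2.1) is the sum of two instances of (5.8).

Let now $j<k\leqslant Tj$. Put

$$t=k/j,\quad X=\big((k-j)/\sqrt j,\,0\big),\quad L=G_j\Lambda,\quad\varrho^2=\min\{1,(t-1)^2+\operatorname{dist}(X,L^*)^2\}>0.$$

For fixed $f$ and $s$ we have

$$\|j^{-s}[f]_j-k^{-s}[f]_k\|=O(j^{h/2-s}\varrho). \tag{5.9}$$

Indeed, with $\epsilon=j^{-1/2}$, the left side is $j^{h/2-s}$ times the norm over $L$ of

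$$f(\epsilon,y)-t^{h/2-s}e^{i\langle X,y\rangle}f(\epsilon t^{-1/2},G_ty).$$

This function is supported in a fixed ball, is uniformly bounded and Lipschitz in $(t,X)$, and vanishes when $t=1$ and $X\in L^*$.

Write $\Delta x=x_j-x_k$ and $\Delta g=g_j-g_k$. From (5.2), (5.6) and (5.9),

$$\langle\Delta g,\Delta x\rangle=\hat c\|\omega\Delta x\|^2+\tfrac12j^{h-1}\mathcal S_LF_{t,X}+O(j^{h-3/2}\varrho^2),$$

$$\|\Delta g\|^2=\|\omega\Delta x\|^2+O(j^{h-3/2}\varrho^2).$$

By (5.5), $\langle\Delta g,\Delta x\rangle>\hat c\|\Delta g\|^2$ for all large $j$.

*Proof of (c).* The function $f=\epsilon^{-2}|P_0-P_1|^2$ is smooth, and $f(0,\cdot)=f_0$. We have $\|g_k\|^2=\Phi(k)$, where

$$\Phi(t)=t^{h-1}|\Lambda|\sum_{y\in\Lambda}f(t^{-1/2},G_ty),\qquad-\Phi'(t)=t^{h-2}\big(\mathcal S_{G_t\Lambda}f_1+O(t^{-1/2})\big).$$

By (5.7),

$$\|g_k-g_{k+1}\|^2=k^{h-2}\big(\mathcal S_{G_k\Lambda}(\omega^4\psi^2)+O(k^{-1/2})\big).$$

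The mean value theorem and the choice of $M$ give (c) for large $k$. It remains to take $K$ large enough for all four assertions. □

THEOREM 5.1. *Let $p_+<p'<1/2$. There is $C$ with the following property. For all $n\geqslant C$ and $k\geqslant1$, there are a $c$-cocoercive, strongly monotone $Q$ on $\mathbb R^n$ with $Q(0)=0$, and a unit vector $u^0$, such that Algorithm 3.1 with $\Omega=\{0\}$ has $\beta_1=\dots=\beta_k=\beta_0$ and*

$$\min\big\{\sqrt k\,\|r(u^k,1)\|,\ \|u^k\|\big\}\geqslant\frac1C\min\{k^{1/2-p'},e^{n/C}\}.$$

*Proof.* Let $n\geqslant2K\log6$, $N=\min\{k,e^{n/(2K)}\}$ and $s=K\lceil k/N\rceil$. Then $k/N\leqslant s\leqslant2Kk/N$. By Lemma 5.2(d), the vectors $x_s,\dots,x_{s+k+1}$ span a space of dimension at most $K\log(6N)\leqslant n$. Embed this space isometrically in $\mathbb R^n$.

By Lemmas 5.2(b) and 2.3, there is a $c$-cocoercive, strongly monotone $Q$ with

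$$Q(0)=0,\qquad Q\big(x_j/\|x_s\|\big)=\beta_0\,g_j/\|x_s\|\qquad(s\leqslant j\leqslant s+k).$$

Start from $u^0=x_s/\|x_s\|$. Since $r(u,\beta)=Q(u)/\beta$, the trial step with $\beta_0$ sends $x_j/\|x_s\|$ to $x_{j+1}/\|x_s\|$. Lemma 5.2(c) is equivalent to

$$0<\langle g_j,g_j-g_{j+1}\rangle<\|g_j-g_{j+1}\|^2<(2-\delta)\langle g_j,g_j-g_{j+1}\rangle.$$

So during the first $k$ iterations, every trial step passes (1.2) and the test of Step 2 fails. Thus $u^k=x_{s+k}/\|x_s\|$. By Lemma 5.2(a),

$$\|u^k\|\asymp N^{h/2},\qquad\|r(u^k,1)\|\asymp k^{-1/2}N^{h/2}.$$

As $h/2=1/2-p'$, the theorem follows. □

## 6. Remarks

The residuals in Theorem 5.1 are nonincreasing, by (3.2). Hence, for large $n$ and small $\varepsilon$, the worst-case number of iterations needed to reach $\|r(u^k,1)\|\leqslant\varepsilon$ from unit distance is

$$\varepsilon^{-2}\exp\big(\Theta(\min\{n,\log(1/\varepsilon)\})\big).$$

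Theorems 4.2 and 5.1 also show that the largest factor by which the distance to the solution set can grow is $e^{\Theta(n)}$.

The examples meet the hypotheses of [1], with a modulus of strong monotonicity that depends on $n$ and $k$. They never trigger a step enlargement before iteration $k$, so the lower bound also holds for nonsummable $\eta_k$.

A restriction such as $2c\beta_0<1$ is necessary for slow convergence. If $\theta=2c\underline\beta>1$, the first bound in (4.2) gives $\rho_{k+1}^2\leqslant\rho_k^2-(1-1/\theta)\lambda_k^2\nu_k^2$, and the classical dimension-free rate $k^{-1/2}$ follows.

The exact dimension-free exponent remains open. It lies in $[p_-,p_+]$, and $p_+\leqslant3p_-$ when $\eta_k\equiv0$. For the value $\delta=0.2$ used in [1], this interval tends to $[1/20,1/8]$ as $c\beta_0\to0$.

Finally, [1] states its method with a second operator $T$, and (1.1) is the case $T=I$ used in its experiments. Identity (3.2) of [1] requires $T=I$, and some restriction on $T$ is unavoidable: for $T=Q=-I$ and $\Omega=\mathbb R^n$, the hypotheses of [1] hold but the iteration is $u^{k+1}=2u^k$.

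## REFERENCES

[1] A. BNOUHACHEM, M. A. NOOR, M. KHALFAOUI AND Z. SHENG, *A self-adaptive projection method for a class of variant variational inequalities*, J. Math. Inequal., **5** (2011), 117–129.

[2] D. DAVIS AND W. YIN, *Convergence rate analysis of several splitting schemes*, in: Splitting Methods in Communication, Imaging, Science, and Engineering, Springer, 2016, 115–163.

[3] J. DIAKONIKOLAS, *Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities*, Proc. COLT 2020; arXiv:2002.08872.

[4] K. K. FROLOV, *Upper error bounds for quadrature formulas on function classes*, Dokl. Akad. Nauk SSSR, **231** (1976), 818–821.

[5] A. A. GOLDSTEIN, *Convex programming in Hilbert space*, Bull. Amer. Math. Soc., **70** (1964), 709–710.

[6] D. HAN AND W. SUN, *A new modified Goldstein-Levitin-Polyak projection method for variational inequality problems*, Comput. Math. Appl., **47** (2004), 1817–1825.

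[7] B. S. HE, *A Goldstein's type projection method for a class of variant variational inequalities*, J. Comput. Math., **17** (1999), 425–434.

[8] B. S. HE, H. YANG, Q. MENG AND D. R. HAN, *Modified Goldstein-Levitin-Polyak projection method for asymmetric strongly monotone variational inequalities*, J. Optim. Theory Appl., **112** (2002), 129–143.

[9] P. R. JOHNSTONE AND J. ECKSTEIN, *Single-forward-step projective splitting: exploiting cocoercivity*, Comput. Optim. Appl., **78** (2021), 125–166; arXiv:1902.09025.

[10] M. D. KIRSZBRAUN, *Über die zusammenziehende und Lipschitzsche Transformationen*, Fund. Math., **22** (1934), 77–108.

[11] M. LI, L. Z. LIAO AND X. M. YUAN, *Some Goldstein's type methods for co-coercive variant variational inequalities*, Appl. Numer. Math., **61** (2011), 216–228.

[12] M. LI AND X. M. YUAN, *An improved Goldstein's type method for a class of variant variational inequalities*, J. Comput. Appl. Math., **214** (2008), 304–312.

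[13] R. T. ROCKAFELLAR, *Monotone operators and the proximal point algorithm*, SIAM J. Control Optim., **14** (1976), 877–898.

[14] E. K. RYU, A. B. TAYLOR, C. BERGELING AND P. GISELSSON, *Operator splitting performance estimation: tight contraction factors and optimal parameter selection*, SIAM J. Optim., **30** (2020), 2251–2271.
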